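\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Na}{$(\mathrm{N}_a)$}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\hspace*{\fill}$\Box$\medskip}

\begin{document}

\title{\bf Strictly Abnormal Markov-Dubins Paths on Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\noindent\sf In the Euclidean plane, every abnormal shortest path of curvature at most $a$ has at most two arcs and is also normal. We ask on which complete oriented Riemannian surfaces this remains true. We prove that it fails, for all sufficiently small $a$, on every surface with conjugate points. Among tori, and among planes which are Euclidean outside a compact set, it therefore holds for all $a$ exactly when the metric is flat. For fixed $a$, it holds whenever the Gauss curvature satisfies $K\le k<a^2$ and $|\nabla K|<\frac{3}{4a}(a^2-k)(a^2+K)$, and the constant $3/4$ is best possible. It holds on all surfaces with curvature in a given interval if and only if the interval lies in $(-\infty,-a^2]$ or is a single point $k\le a^2$. Finally, if $\sup|K|/a^2$ is small enough, an abnormal shortest path has at most four arcs, and four arcs occur for arbitrarily small values of this ratio.}
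\end{abstract}

\begin{verse} {\bf Key words.} {\sf Markov-Dubins path, Strictly abnormal minimizer, Bang--bang control, Second variation, Conjugate points, Flat torus.}
\end{verse}

\begin{verse} {\bf AMS subject classifications.} {\sf Primary 49K15, 53C22\ \ Secondary 53C24, 49K30}
\end{verse}

\section{Introduction}

A Markov-Dubins path is a shortest curve between two oriented points among the curves whose curvature is at most $a>0$ in absolute value. Dubins~\cite{Dub} determined the structure of these paths in the plane in 1957. When the problem is treated by the Pontryagin maximum principle, the multiplier of the length may vanish, as Sussmann and Tang noticed~\cite{SusTan}. Kaya~\cite[Lemma~7 and Corollary~2]{Kaya} described these {\em abnormal} solutions. They consist of at most two circular arcs, and each of them also has a normal multiplier. In the terminology of sub-Riemannian geometry~\cite{Mont}, the plane has no {\em strictly abnormal} minimizers.

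The problem makes sense on any Riemannian surface. Monroy-P\'erez~\cite{Mon} and Mittenhuber~\cite{Mit} studied it for constant Gauss curvature $K$. Chitour and Sigalotti~\cite{ChiSig,SigChi} considered variable curvature, with emphasis on controllability. The work closest to ours is that of Kumar, Darbha, Manyam and Casbeer~\cite{Kum} on the round sphere. In our notation, they show that an abnormal shortest path has at most two arcs if $K\le a^2$ and at most three if $K\le3a^2$, and they give a numerical example in which a three-arc abnormal path is optimal.

In the present paper we ask what Kaya's normality result says about the geometry of the plane. That is, which surfaces have the following property?
\begin{center}
\Na\quad{\em Every Markov-Dubins path with curvature bound $a$ is normal.}
\end{center}
The known cases suggest a comparison theorem, by which $K\le a^2$ would imply \Na. This turns out to be false, because the second variation along an abnormal path involves the gradient of $K$ (Lemma~\ref{test}). We prove that \Na\ holds if
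\[
K\le k<a^2\quad\mbox{and}\quad |\nabla K|<\frac{3}{4a}\,(a^2-k)(a^2+K)
\]
everywhere, for a constant $k$ (Theorem~\ref{gradient}), and that $3/4$ cannot be increased (Corollary~\ref{sharp}). We also find all the conditions on the range of $K$ alone which imply \Na: either $K\le-a^2$, or $K$ is a constant not exceeding $a^2$ (Theorem~\ref{range}). On surfaces with sufficiently small $|K|$, the sharp bound on the number of arcs of an abnormal shortest path is four, instead of two (Theorem~\ref{four}).

When $a$ is allowed to vary, normality detects flatness. We prove that a pair of conjugate points produces strictly abnormal shortest paths for all small $a$ (Theorem~\ref{conjugate}). Combined with theorems of Hopf~\cite{Hopf} and of Green and Gulliver~\cite{GreGul}, this shows that a torus, or a compactly supported perturbation of the Euclidean plane, has \Na\ for all $a$ if and only if it is flat (Corollary~\ref{flat}). All the counterexamples above are globally shortest paths.

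Reducing second-order conditions for bang--bang controls to a quadratic form in the switching times is a standard idea~\cite{AgrGam,AgrSteZez,OsmMau}, and the notion of a rigid curve comes from Bryant and Hsu~\cite{BryHsu}. We compute the form in geometric terms and prove directly the version of the test that we need.

Section~2 states the problem and the maximum principle. Section~3 contains the local analysis of abnormal paths. Section~4 constructs strictly abnormal shortest paths for fixed $a$, and Section~5 treats small $a$. Section~6 lists some open questions.

\section{Markov-Dubins Problem on a Surface}

A {\em surface} is a smooth, connected, oriented and complete two-dimensional Riemannian manifold $(M,g)$. Its unit tangent bundle is denoted by $UM$. A unit-speed curve $\gamma:[0,T]\to M$ with Lipschitz velocity has a left unit normal $\nu$ and a signed curvature $u$, defined by $\nabla_{\dot\gamma}\dot\gamma=u\,\nu$. It is an {\em admissible path} if $|u|\le a$ almost everywhere (a.e.). Its {\em ends} are the vectors $\dot\gamma(0),\dot\gamma(T)\in UM$.

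Let $X$ be the geodesic vector field on $UM$, and let $V$ generate the rotation of the fibres. With $q=\dot\gamma$, the problem reads, as in~\cite{ChiSig},
\[
\mbox{(P)}\left\{\begin{array}{rl}
\min &\ T\\[1mm]
\mbox{s.t.} &\ \dot q=X(q)+u\,V(q)\,,\quad q(0)=q_0\,,\quad q(T)=q_f\,,\\[1mm]
&\ |u(t)|\le a\,,\ \mbox{ for a.e. } t\in[0,T]\,.
\end{array}\right.
\]
A solution is called a {\em Markov-Dubins path}, or a {\em shortest path}. It is {\em uniquely shortest} if it is the only solution. Subpaths of shortest paths are shortest.

We write $\gamma_i\to\gamma$ if $T_i\to T$ and $\dot\gamma_i(sT_i)\to\dot\gamma(sT)$ uniformly for $s\in[0,1]$. By the Arzel\`a--Ascoli theorem, a sequence of paths with convergent initial vectors, bounded lengths and $|u|\le a+o(1)$ has a subsequence converging to an admissible path. An admissible path is {\em locally shortest} if no sufficiently close admissible path with the same ends is shorter. It is {\em rigid} if it is isolated among the admissible paths with the same ends.

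Put $Y=[V,X]$, so that $[V,Y]=-X$ and $[X,Y]=KV$. Let $h_X,h_Y,h_V$ be the values of the adjoint covector on these fields. The maximum principle for Problem~(P) gives
\[
\dot h_V=-h_Y\,,\quad \dot h_Y=Kh_V-u\,h_X\,,\quad \dot h_X=u\,h_Y\,,\quad \lambda_0+h_X+u\,h_V=0\,,
\]
where $\lambda_0\ge0$ and $u$ minimizes $u\,h_V$. The {\em switching function} $y:=h_V$, which is $\lambda_3$ in~\cite{Kaya}, thus has a Lipschitz derivative and satisfies
\begin{equation}\label{pmp}
\ddot y+(K+u^2)\,y=-\lambda_0\,u\,,\qquad u\,y=-a\,|y|\quad\mbox{a.e.},\qquad(\lambda_0,y)\not\equiv0\,.
\end{equation}
Conversely, a solution of \eqref{pmp} gives a multiplier, with $h_Y=-\dot y$ and $h_X=a|y|-\lambda_0$.

A path of positive length is {\em normal} if \eqref{pmp} has a solution with $\lambda_0=1$, and {\em abnormal} if it has one with $\lambda_0=0$. It is {\em strictly abnormal} if it is abnormal and not normal. So \Na\ says that no shortest path is strictly abnormal.

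\section{Abnormal Curves}

\subsection{Normal and strictly abnormal paths}

Let $\gamma$ be abnormal. Its switching function is a nontrivial solution of a homogeneous linear equation, so its zeros are simple, and
\begin{equation}\label{jacobi}
\ddot y+(K+a^2)\,y=0\,,\qquad u=-a\,\sgn y\,.
\end{equation}
Let $t_1<\dots<t_m$ be the zeros of $y$ in $(0,T)$, and put $t_0=0$, $t_{m+1}=T$. The path consists of $m+1$ {\em arcs}, which turn alternately left ($L$) and right ($R$).

\begin{lemma}[Normality Criterion]\label{criterion}
An abnormal path is normal if and only if it has at most two arcs. In that case there are $t_*\in(0,T)$, $b>0$ and a normal switching function $z$ such that $|z(t)|\ge b\,|t-t_*|$ on $[0,T]$.
\end{lemma}
\begin{proof}
If $z$ solves $\ddot z+(K+a^2)z=-u$, then $W:=\dot z\,y-z\,\dot y$ satisfies $\dot W=a|y|$, so $W$ is strictly increasing. If $m\ge2$, a normal switching function must vanish at $t_1$ and $t_2$. This gives $W(t_1)=W(t_2)=0$, which is impossible.

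If $m=1$, put $t_*=t_1$. If $m=0$, take any $t_*\in(0,T)$. Let $z$ be the solution with the same value and derivative as $y$ at $t_*$. Then $W(t_*)=0$, so $(z/y)^{\textstyle\cdot}=W/y^2$ has the sign of $t-t_*$. Since $z/y\to1$ as $t\to t_*$, we get $z/y\ge1$ wherever $y\ne0$. Hence $z$ satisfies \eqref{pmp} with $\lambda_0=1$. At an endpoint where $y=0$, we have $z\ne0$ because $W\ne0$. The only possible zero of $z$ is therefore a simple zero at $t_*$, and the estimate follows.
\end{proof}

\subsection{Perturbation of an abnormal path}

We use Fermi coordinates $(t,w)\mapsto\exp_{\gamma(t)}(w\,\nu(t))$ along the abnormal path $\gamma$. For small $|w|$ this map is a local homeomorphism, and it is smooth over each arc. The metric is $G^2dt^2+dw^2$, where $G_{ww}=-KG$, $G(t,0)=1$ and $G_w(t,0)=-u(t)$. With $K$ and $K_\nu:=\langle\nabla K,\nu\rangle$ evaluated at $\gamma(t)$, one has
\begin{equation}\label{G}
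G=1-u\,w-\tfrac12Kw^2+\tfrac16(uK-K_\nu)\,w^3+O(w^4)\,.
\end{equation}
The orthonormal frame $(G^{-1}\partial_t,\partial_w)$ is continuous across the lines $t=t_j$.

A path sufficiently close to $\gamma$, with the same ends, is a graph $w=w(t)$ over $[0,T]$. Let $p(t)$ be the sine of the angle from $\partial_t$ to its tangent, and let $\kappa(t)$ be its signed curvature. Liouville's formula for geodesic curvature gives
\begin{equation}\label{exact}
\dot w=\frac{G\,p}{\sqrt{1-p^2}}\,,\qquad \dot p=\kappa\,G+G_w\sqrt{1-p^2}\,.
\end{equation}
Conversely, every small solution of \eqref{exact} with $|\kappa|\le a$ describes an admissible path. It has the ends of $\gamma$ if $w$ and $p$ vanish at $0$ and $T$. Its length is
\begin{equation}\label{length}
\int_0^T\frac{G\,dt}{\sqrt{1-p^2}}=T-\int_0^Tu\,w\,dt+\int_0^TO(w^2+p^2)\,dt\,.
\end{equation}

Put $v:=(\kappa-u)\,G$. If $|\kappa|\le a$, then $y\,v=|y|\,|v|$ and $|v|\le2aG$. By \eqref{G}, the system \eqref{exact} becomes
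\begin{equation}\label{system}
\dot w=p+f_1\,,\qquad\dot p=-(K+a^2)\,w+v+f_2\,,
\end{equation}
where, up to terms of third order in $(w,p)$,
\begin{equation}\label{f}
f_1=-u\,w\,p\,,\qquad f_2=\tfrac12\,u\,p^2-\tfrac12\,K_\nu\,w^2\,.
\end{equation}
For small solutions with $w(0)=p(0)=0$, Gronwall's inequality gives a constant $A$ such that
\begin{equation}\label{gronwall}
|w(t)|+|p(t)|\le A\int_0^t|v|\,ds\,.
\end{equation}
If moreover $\ddot z+(K+a^2)z=-\lambda_0u$, then differentiation of $zp-\dot zw$ gives
\begin{equation}\label{green}
(z\,p-\dot z\,w)(T)=\int_0^T\left(z\,v+\lambda_0\,u\,w+z\,f_2-\dot z\,f_1\right)dt\,.
\end{equation}
For $z=y$ and $\lambda_0=0$, this reads
\begin{equation}\label{basic}
(y\,p-\dot y\,w)(T)=\int_0^T|y|\,|v|\,dt-B(w,p)+O(\|v\|_1^3)\,,
\end{equation}
where
\[
B(w,p):=\int_0^T\left(\tfrac a2\,|y|\,p^2-u\,\dot y\,w\,p+\tfrac12\,K_\nu\,y\,w^2\right)dt\,.
\]

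For $c=(c_0,\dots,c_m)\in\dR^{m+1}$, let $w_c$ be the continuous function equal to $c_j\,y$ on $[t_j,t_{j+1}]$. Define
\begin{equation}\label{Q}
Q(c):=\frac1{4a}\sum_{j=1}^m|\dot y(t_j)|^3(c_j-c_{j-1})^2-\frac12\sum_{j=0}^mc_j^2\int_{t_j}^{t_{j+1}}\left(3a\,|y|\,\dot y^2+K_\nu\,y^3\right)dt\,.
\end{equation}
The subtracted term is $B(w_c,\dot w_c)$. Let ${\cal C}:=\{c:\ c_0=c_m=0\}$.

\begin{lemma}[Second-Order Test]\label{test}
Let $\gamma$ be an abnormal path with at least three arcs.
\begin{enumerate}
\item[(a)] If $y(0)\,y(T)\ne0$ and $Q$ is positive definite on $\cal C$, then $\gamma$ is rigid.
\item[(b)] If $Q(c)<0$ for some $c\in\cal C$, then $\gamma$ is not locally shortest.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that admissible paths $\gamma_i\ne\gamma$ with the same ends converge to $\gamma$. Let $w_i,p_i,v_i$ describe them, and put $\eps_i:=\|v_i\|_1$. By \eqref{gronwall}, $\eps_i>0$. By \eqref{green},
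\begin{equation}\label{conc}
\int_0^T|y|\,|v_i|\,dt=O\left(\|(w_i,p_i)\|_\infty^2\right).
\end{equation}
The right-hand side tends to zero, the $v_i$ are uniformly bounded, and $y\ne0$ a.e. Hence $\eps_i\to0$. The right-hand side is also $O(\eps_i^2)$, so the probability measures $|v_i|\,dt/\eps_i$ concentrate at $t_1,\dots,t_m$. Pass to a subsequence along which their masses on $[t_j-\delta,t_j]$ and $[t_j,t_j+\delta]$ converge, to $\mu_j^-$ and $\mu_j^+$. These limits do not depend on the small number $\delta>0$, and their sum is $1$.

The functions $v_i/\eps_i$ converge weakly to a measure with atoms $(\mu_j^+-\mu_j^-)\sgn\dot y(t_j)$ at the points $t_j$. Any solution of the linear equation in \eqref{jacobi} which vanishes at some $t_j$, $1\le j\le m$, is a multiple of $y$. Variation of constants in \eqref{system} therefore shows that $(w_i,p_i)/\eps_i\to(w_c,\dot w_c)$, boundedly and at every point other than $t_1,\dots,t_m$, where
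\[
c_0=0\,,\qquad(c_j-c_{j-1})\,|\dot y(t_j)|=\mu_j^+-\mu_j^-\,.
\]
The terminal conditions give $c_m=0$, so $c\in\cal C$.

A function on $[0,\infty)$ with values in $[0,h]$ and integral $\mu$ has first moment at least $\mu^2/(2h)$. Apply this to $|v_i|\le2a+o(1)$ on each side of each $t_j$. Dividing \eqref{basic} by $\eps_i^2$, and letting first $i\to\infty$ and then $\delta\to0$, we get
\begin{equation}\label{masses}
\frac1{4a}\sum_{j=1}^m|\dot y(t_j)|\left((\mu_j^-)^2+(\mu_j^+)^2\right)\le B(w_c,\dot w_c)\,.
\end{equation}
As $(\mu_j^+-\mu_j^-)^2\le(\mu_j^-)^2+(\mu_j^+)^2$, this implies $Q(c)\le0$, and so $c=0$. Then \eqref{masses} forces all $\mu_j^\pm$ to vanish, a contradiction.

(b) Replacing each $c_j$ by $-|c_j|$ does not increase $Q$, so assume that all $c_j\le0$. Let $c^\tau$ be obtained from $c$ by setting $c_m=\tau$. Choose $\tau_0>0$ such that, for $|\tau|\le\tau_0$,
\[
Q(c^\tau)<0\quad\mbox{and}\quad D(\tau):=a\sum_{j=0}^mc^\tau_j\int_{t_j}^{t_{j+1}}|y|\,dt<0\,.
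\]
Fix $\bar t\in(0,t_1)$, and choose $\xi_0>0$ with $Q(c^\tau)+2a|y(\bar t)|\,\xi_0>0$ for these $\tau$. Put
\[
s_j:=(c^\tau_j-c^\tau_{j-1})\,|\dot y(t_j)|/(2a)\,,\qquad j=1,\dots,m\,.
\]
For small $\eps>0$ and $0\le\xi\le\xi_0$, let $\kappa=-u$ between $t_j$ and $t_j+\eps s_j$ for each $j$, and also on $[\bar t,\bar t+\eps^2\xi]$. Let $\kappa=u$ elsewhere. Solve \eqref{exact} with $w(0)=p(0)=0$.

The integral of $v$ near $t_j$ is $\eps\,(c^\tau_j-c^\tau_{j-1})\,\dot y(t_j)+O(\eps^2)$. So $(w,p)/\eps$ is bounded, and it converges to $(w_{c^\tau},\dot w_{c^\tau})$ uniformly away from $t_1,\dots,t_m$. Together with \eqref{length} and \eqref{basic}, this gives, uniformly in $(\tau,\xi)$ as $\eps\to0$,
\begin{align*}
\eps^{-1}(y\,w+\dot y\,p)(T)&\ \to\ \tau\,(y^2+\dot y^2)(T)\,,\\
\eps^{-2}(y\,p-\dot y\,w)(T)&\ \to\ Q(c^\tau)+2a\,|y(\bar t)|\,\xi\,,\\
\eps^{-1}(\mbox{length}-T)&\ \to\ D(\tau)\,.
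\end{align*}
The left-hand sides are continuous in $(\tau,\xi)$. The first limit has opposite signs for $\tau=\pm\tau_0$, and the second has opposite signs for $\xi=0$ and $\xi=\xi_0$. For each small $\eps$, the Poincar\'e--Miranda theorem gives $(\tau,\xi)$ at which the first two left-hand sides vanish, that is, $w(T)=p(T)=0$. The resulting paths converge to $\gamma$ and are shorter than $\gamma$.
\end{proof}

\subsection{A sufficient condition for normality}

Let $e\in\cal C$ have $e_1=1$ and all other entries zero. Integrating the derivatives of $\dot y^3$ and of $y^2\dot y$ over $[t_1,t_2]$, and using \eqref{jacobi}, one gets
\begin{align}
|\dot y(t_1)|^3+|\dot y(t_2)|^3&=3\int_{t_1}^{t_2}(K+a^2)\,|y|\,\dot y^2\,dt\,,\label{id1}\\
2\int_{t_1}^{t_2}|y|\,\dot y^2\,dt&=\int_{t_1}^{t_2}(K+a^2)\,|y|^3\,dt\,.\label{id2}
\end{align}
Substitution of \eqref{id1} into \eqref{Q} yields
\begin{equation}\label{Qe}
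Q(e)=\frac3{4a}\int_{t_1}^{t_2}(K-a^2)\,|y|\,\dot y^2\,dt-\frac12\int_{t_1}^{t_2}K_\nu\,y^3\,dt\,.
\end{equation}
The first term accounts for the threshold $K=a^2$ on the round sphere. The second is positive when $K$ increases towards the inside of the turn.

\begin{theorem}[Gradient Condition]\label{gradient}
Let $-a^2<k<a^2$. Suppose that, everywhere on $M$,
\begin{equation}\label{grad}
K\le k\quad\mbox{and}\quad|\nabla K|<\frac3{4a}\,(a^2-k)(a^2+K)\,.
\end{equation}
Then every abnormal locally shortest path has at most two arcs and is normal. In particular, \Na\ holds.
\end{theorem}
\begin{proof}
For an abnormal path with at least three arcs, \eqref{Qe} and \eqref{id2} give
\[
Q(e)\le\frac12\int_{t_1}^{t_2}\left(|\nabla K|-\frac3{4a}\,(a^2-k)(a^2+K)\right)|y|^3\,dt<0\,.
\]
Now apply Lemmas~\ref{test}(b) and~\ref{criterion}.
\end{proof}

\begin{remark}\label{large}\rm
If $K$ and $|\nabla K|$ are bounded, then \eqref{grad} holds with $k=\sup K$ for all sufficiently large $a$. This applies to every closed surface.
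\end{remark}

\section{Strictly Abnormal Markov-Dubins Curves}

Multiplying the metric by $a^2$ replaces $a$, $K$ and $|\nabla K|$ by $1$, $K/a^2$ and $|\nabla K|/a^3$. We therefore set $a=1$ in all the lemmas and proofs of this section.

\subsection{From rigidity to global optimality}

The construction starts from a uniquely shortest path made of one or two half circles. We perturb the metric so that this path remains uniquely shortest while its abnormal prolongation becomes rigid. The first lemma then gives global optimality of a short prolongation.

\begin{lemma}[Prolongation]\label{prolong}
Let $\gamma:[0,T]\to M$ be rigid, and let $\gamma|_{[t',t'']}$ be uniquely shortest, where $0<t'<t''<T$. Then $\gamma|_{[t'-\delta,t''+\delta]}$ is uniquely shortest for all small $\delta>0$.
\end{lemma}
\begin{proof}
Otherwise there are $\delta_i\to0$ and admissible paths $\eta_i\ne\gamma|_{[t'-\delta_i,t''+\delta_i]}$ which have the same ends as these subpaths and are no longer. By compactness and uniqueness, $\eta_i\to\gamma|_{[t',t'']}$. Replace the corresponding subpath of $\gamma$ by $\eta_i$. This gives admissible paths with the ends of $\gamma$, different from $\gamma$ and converging to it, which contradicts rigidity.
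\end{proof}

The next lemma rests on the normal multiplier of Lemma~\ref{criterion}. It requires no control of the third derivatives of the metric, which leaves us free to prescribe $K_\nu$.

\begin{lemma}[Stability of One- and Two-Arc Paths]\label{stable}
Let $\gamma$ be an abnormal path with at most two arcs which is uniquely shortest in $(M,g)$. Let $\varphi_\eps$ be smooth functions, supported in a fixed compact set, with $\varphi_\eps=0$ and $d\varphi_\eps=0$ along $\gamma$, and with $\|\varphi_\eps\|_{C^2}\to0$ as $\eps\to0$. Then $\gamma$ is uniquely shortest for $g_\eps:=e^{2\varphi_\eps}g$ when $\eps$ is small.
\end{lemma}
\begin{proof}
The curvatures $\kappa$ and $\kappa_\eps$ of a curve for $g$ and $g_\eps$ are related by $\kappa=e^{\varphi_\eps}\kappa_\eps+d\varphi_\eps(n)$, where $n$ is its left $g$-unit normal. So $\gamma$ is $g_\eps$-admissible, with length $T$.

Suppose that, along a sequence $\eps\to0$, there are $g_\eps$-admissible paths $\eta_\eps\ne\gamma$ with the same ends and with $g_\eps$-lengths $T_\eps\le T$. Their $g$-curvatures are bounded by $1+o(1)$. By compactness and uniqueness, $\eta_\eps\to\gamma$. Write $\eta_\eps$ as a graph in the Fermi coordinates of $g$, and now put $v:=(\kappa_\eps-u)G$. Since $|\varphi_\eps|+|d\varphi_\eps|=o(1)\,|w|$, the system \eqref{system} holds with $|f_1|+|f_2|=o(1)\,(|w|+|p|)$.

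Let $N:=\int_0^T(|w|+|p|)\,dt>0$, and take $z$, $t_*$ and $b$ from Lemma~\ref{criterion}. Note that $z\,v=|z|\,|v|$. By \eqref{length}, and by \eqref{green} with $\lambda_0=1$,
\[
T_\eps-T=-\int_0^Tu\,w\,dt+o(1)\,N=\int_0^T|z|\,|v|\,dt+o(1)\,N\,.
\]
Integrate \eqref{gronwall} over $[0,t_*]$, and its counterpart starting from $T$ over $[t_*,T]$. This gives
\[
N\le A\int_0^T|t-t_*|\,|v|\,dt\le\frac Ab\int_0^T|z|\,|v|\,dt\,.
\]
Hence $T_\eps-T\ge(b/A-o(1))\,N>0$, a contradiction.
\end{proof}

\subsection{Surfaces of nearly constant curvature}

Let $M_k$ be the simply connected surface of constant curvature $k>-1$, and put $\omega:=\sqrt{1+k}$. The curves with $u\equiv\pm1$ are circles of length $2\pi/\omega$. A concatenation of half circles of alternating sense is abnormal, with $y(t)=\pm\,\omega^{-1}\sin\omega t$. The path in (b) below is that of~\cite[Example~3]{Kaya}. We need uniqueness, so we include a proof.

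\begin{lemma}[Model Paths]\label{model}
The following paths are uniquely shortest:
\begin{enumerate}
\item[(a)] a left half circle in $M_k$, for any $k>-1$;
\item[(b)] a left half circle followed by a right half circle in $M_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $k>0$, identify $UM_k$ with $SO(3)$. The frame of an admissible path rotates with angular speed $\sqrt{k+u^2}\le\omega$. The ends of the half circle differ by a rotation through $\pi$. So any path with these ends has length at least $\pi/\omega$. Equality requires $|u|=1$ and a geodesic of the bi-invariant metric, hence $u\equiv1$ or $u\equiv-1$.

For $k=-\mu^2$ with $0\le\mu<1$, write the metric as $dx_1^2+e^{2\mu x_1}dx_2^2$, with the diameter of the half circle on the geodesic $x_2=0$. The angle $\theta$ from $\partial_{x_1}$ to the velocity satisfies $\dot\theta=u-\mu\sin\theta$. We can choose the coordinates so that $\theta(0)=-\pi/2$. Along any path with the given ends, $\theta$ must reach $\pi/2$ or $-3\pi/2$. Either takes time at least
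\[
\int_{-\pi/2}^{\pi/2}\frac{d\theta}{1\mp\mu\sin\theta}=\frac\pi\omega\,,
\]
and again equality requires $u\equiv1$ or $u\equiv-1$. For every $k>-1$, the right half circle has a different terminal vector from the left one.

(b) The path joins $(0,0)$ to $(0,4)$, with heading $\theta=0$ at both ends. Consider an admissible path with these ends and length $T\le2\pi$. Its total turning is zero, since a total turning of $\pm2\pi$ would make it a full circle. Let $[\psi-h,\psi+h]$ be the range of $\theta$. Then $|\psi|\le h$ and $4h\le T\le2\pi$. So $\cos(\theta-\psi)\ge0$, and
\[
4\sin\psi=\int_0^T\cos(\theta-\psi)\,dt\ge\int_0^T\cos(\theta-\psi)\,|\dot\theta|\,dt\ge4\sin h\,.
\]
Hence $\psi=h$, and both inequalities are equalities. If $h<\pi/2$, they give $|\dot\theta|=1$ a.e.\ and $T=4h$. If $h=\pi/2$, then $T=4h$ as well. Thus $\theta$ moves at unit speed from $0$ to $2h$ and back. The terminal height is $2(1-\cos2h)=4$, so $h=\pi/2$.
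\end{proof}

\begin{lemma}[Construction]\label{construct}
Let $k>-1$ and $\delta>0$.
\begin{enumerate}
\item[(a)] Let $\Lambda\ge0$ and $\Lambda>\frac34(1-k^2)$. There is a metric on $M_k$, standard outside a compact set, with $|K-k|<\delta$ and $|\nabla K|<\Lambda+\delta$, which has a uniquely shortest abnormal path with three arcs. If $k>1$, the standard metric has such a path.
\item[(b)] There is a metric on $M_0$, Euclidean outside a compact set, with $|K|<\delta$, which has a uniquely shortest abnormal path with four arcs.
\end{enumerate}
\end{lemma}
\begin{proof}
We need a smooth, compactly supported function $\Psi$ with $\Psi(x)=x^3/6$ near $0$ and $|\Psi'''|\le1$. On $[0,\infty)$, take for $\Psi'''$ a narrow bump equal to $1$ near $0$, plus a small function supported in $[1,2]$ which cancels its moments of orders $0$, $1$ and $2$. Integrate three times from $0$, and extend the result as an odd function.

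Let $\gamma$ be the path in the corresponding part of Lemma~\ref{model}. It is embedded. In case (b), put $k=0$ and $\Lambda=2$. Let $\chi(t)\in[0,1]$ be smooth and supported in the interiors of the arcs of $\gamma$. In Fermi coordinates along $\gamma$, set
\[
\varphi_\eps(t,w):=-\Lambda\,u(t)\,\chi(t)\,\eps^3\,\Psi(w/\eps)\,,
\]
and extend it by zero. Then $\|\varphi_\eps\|_{C^2}=O(\eps)$. By Lemma~\ref{stable}, $\gamma$ is uniquely shortest for $g_\eps=e^{2\varphi_\eps}g$ when $\eps$ is small. The curvature of $g_\eps$ is
\[
K=e^{-2\varphi_\eps}(k-\Delta\varphi_\eps)=k+\Lambda\,u\,\chi\,\eps\,\Psi''(w/\eps)+R_\eps\,,
\]
where $\|R_\eps\|_{C^1}=O(\eps)$ and $R_\eps=O(w^2)$ near $\gamma$. Hence $|K-k|=O(\eps)$ and $|\nabla K|\le\Lambda+O(\eps)$. Along $\gamma$ we have $K=k$ and $K_\nu=\Lambda\,u\,\chi$. In particular, $\gamma$ is still abnormal with the same $y$, and $K_\nu\,y^3=-\Lambda\,\chi\,|y|^3$.

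Fix a small $\eps$. The function $y$ vanishes at both ends of $\gamma$. Prolong $\gamma$ at each end by a short arc of the opposite sense. This gives an abnormal path $\tilde\gamma$, with three arcs in case (a) and four in case (b), whose switching function is nonzero at its ends. Over each half circle,
\[
\int|y|\,\dot y^2\,dt=\frac2{3\omega^2}\,,\qquad\int\chi\,|y|^3\,dt=\frac{4\rho}{3\omega^4}\,,
\]
where $\chi$ can be chosen at the outset so that $\rho<1$ is as close to $1$ as we like.

In case (a), \eqref{Qe} gives
\[
Q(e)=\frac2{3\omega^4}\left(\rho\,\Lambda-\frac34(1-k^2)\right)>0\,.
\]
For $k>1$ this holds with $\Lambda=0$, that is, for the standard metric. In case (b), the two integrals over the interior arcs in \eqref{Q} equal $2-8\rho/3<0$. So in both cases $Q$ is positive definite on $\cal C$. By Lemma~\ref{test}(a), $\tilde\gamma$ is rigid, and Lemma~\ref{prolong} completes the proof.
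\end{proof}

\subsection{Sharp curvature conditions}

\begin{corollary}[Sharpness of the Gradient Condition]\label{sharp}
For every $k\in(-a^2,a^2)$ and every $\beta>3/4$, there is a surface with $K\le k$ and $|\nabla K|<(\beta/a)(a^2-k)(a^2+K)$ on which \Na\ fails.
\end{corollary}
\begin{proof}
For $k'\in(-1,k)$ close to $k$, there is $\Lambda$ with $\frac34(1-k'^2)<\Lambda<\beta(1-k)(1+k')$. Apply Lemma~\ref{construct}(a) with $k'$, $\Lambda$ and a small $\delta$. The resulting path is strictly abnormal by Lemma~\ref{criterion}.
\end{proof}

\begin{theorem}[Curvature Ranges]\label{range}
Let $I\subset\dR$ be a nonempty interval. Property \Na\ holds on every surface whose Gauss curvature takes its values in $I$ if and only if either $I\subset(-\infty,-a^2]$, or $I=\{k\}$ with $k\le a^2$.
\end{theorem}
\begin{proof}
If $K\le-1$, then $y\,\ddot y\ge0$ by \eqref{jacobi}, so $y$ has at most one zero and Lemma~\ref{criterion} applies. If $K\equiv k\in(-1,1)$, Theorem~\ref{gradient} applies.

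If $K\equiv1$, the surface is the unit sphere. This case is covered by~\cite{Kum}, and it can also be seen as follows. The turning circles have radius $\pi/4$. Among three consecutive arcs of an abnormal path, the middle one is a half circle, so the outer ones have antipodal centres. They run around their common axis in opposite senses. A small rotation of the middle arc about this axis, in the appropriate sense, preserves tangency and shortens both outer arcs. So the path is not shortest.

Any other interval either has an interior point $k>-1$, or equals $\{k\}$ with $k>1$. In both cases Lemmas~\ref{construct}(a) and~\ref{criterion} provide a counterexample.
\end{proof}

\begin{theorem}[Almost Flat Surfaces]\label{four}
There is an absolute constant $\eps_0>0$ such that, on a surface with $|K|\le\eps_0\,a^2$, every abnormal shortest path has at most four arcs. For every $\eps>0$, four arcs occur on some surface with $|K|\le\eps\,a^2$.
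\end{theorem}
\begin{proof}
The second statement is Lemma~\ref{construct}(b). For the first, let $|K|\le\eps$ with $\eps$ small. All constants implied below are absolute. An abnormal path with at least five arcs has a subpath $\gamma$ made of three interior arcs. By Sturm comparison in \eqref{jacobi}, each has length $\pi+O(\eps)$. After reversing the orientation of $M$ if necessary, $\gamma$ is of type $LRL$.

Take Fermi coordinates $(x,w)$ along the geodesic with initial vector $\dot\gamma(0)$. On the strip $|w|<20$, the equation $G_{ww}=-KG$ gives $G=1+O(\eps)$ and $G_w=O(\eps)$. The coordinate map is thus a local diffeomorphism. Admissible paths from $\dot\gamma(0)$ of length at most $10$ are the images of the solutions, starting at $(0,0,0)$, of
\[
\dot x=G^{-1}\cos\theta\,,\qquad\dot w=\sin\theta\,,\qquad\dot\theta=u+G^{-1}G_w\cos\theta\,.
\]
For any control, the terminal state $(x,w,\theta)$ differs from the Euclidean one by $O(\eps)$. In particular, $\gamma$ ends at $(0,6,\pi)+O(\eps)$.

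A Euclidean path of type $LSL$, where $S$ denotes $u\equiv0$, with durations $\xi_1,\xi_2,\xi_3$, ends at
\[
E(\xi)=\big(\sin(\xi_1+\xi_3)+\xi_2\cos\xi_1,\ 1-\cos(\xi_1+\xi_3)+\xi_2\sin\xi_1,\ \xi_1+\xi_3\big)\,.
\]
This map sends $(\pi/2,4,\pi/2)$ to $(0,6,\pi)$. It is a diffeomorphism on a small closed ball about that point, on which $\xi_1+\xi_2+\xi_3<8$. The corresponding map for $M$ is continuous and differs from $E$ by $O(\eps)$. By invariance of the Brouwer degree, it attains the terminal state of $\gamma$ when $\eps$ is small. Since $\gamma$ has length $3\pi+O(\eps)>8$, it is not shortest.
\end{proof}

\section{Conjugate Points and Flatness}

We now fix the surface and let $a\to0$.

\begin{lemma}[Conjugate Points Before Closing]\label{baire}
If $M$ has a pair of conjugate points, then there is a unit-speed geodesic $\sigma:[0,T]\to M$, with $\dot\sigma:[0,T]\to UM$ injective, along which some solution of $\ddot y+Ky=0$ has exactly two zeros, both in $(0,T)$.
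\end{lemma}
\begin{proof}
For $q\in UM$, let $\ell(q)$ be the first conjugate time and $P(q)$ the least period of the geodesic with initial vector $q$. Either may be infinite. The set $U=\{\ell<\infty\}$ is open and nonempty. It suffices to find $q\in U$ with $\ell(q)<P(q)$, since we can then restrict its geodesic to an interval slightly larger than $[0,\ell(q)]$.

Suppose that $P\le\ell$ on $U$. Then $P$ is finite on $U$. It is lower semicontinuous, because $X$ has no zeros. By Baire's theorem, it has a point of continuity $q_*\in U$. All orbits near $q_*$ close up at times near $P(q_*)$, so the Poincar\'e return map of the orbit of $q_*$ is the identity. As $M$ is oriented, every solution of $\ddot y+Ky=0$ along this geodesic has period $P(q_*)$. The solution with $y(0)=0$ and $\dot y(0)=1$ is then positive just after $0$ and negative just before $P(q_*)$. So $\ell(q_*)<P(q_*)$, a contradiction.
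\end{proof}

\begin{theorem}[Conjugate Points]\label{conjugate}
Let $\sigma:[0,T]\to M$ be a unit-speed geodesic with $\dot\sigma$ injective. Suppose that a solution $y_0$ of $\ddot y+Ky=0$ along $\sigma$ has exactly $m\ge2$ zeros, all in $(0,T)$. Then, for all sufficiently small $a>0$, there is a strictly abnormal, uniquely shortest path with $m+1$ arcs.

In particular, on every surface with a pair of conjugate points, \Na\ fails for all sufficiently small $a$.
\end{theorem}
\begin{proof}
Solve the state equation together with \eqref{jacobi}, arc by arc, from the initial data $\dot\sigma(0)$, $y_0(0)$, $\dot y_0(0)$. The path stays in a compact ball, so Sturm comparison keeps the switching times apart. We obtain an abnormal path $\gamma_a$ of length $T$, with switching function $y_a$. As $a\to0$, we have $\gamma_a\to\sigma$, and $y_a\to y_0$ in $C^1$. For small $a$, the path $\gamma_a$ therefore has $m+1$ arcs, and it is strictly abnormal by Lemma~\ref{criterion}. Since the zeros of $y_0$ are simple, there is $A_1$, independent of small $a$, such that
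\begin{equation}\label{sublevel}
\mbox{meas}\,\{t\in[0,T]:\ |y_a(t)|<r\}\le A_1\,r\quad\mbox{for all } r>0\,.
\end{equation}

Suppose that, along a sequence $a\to0$, there are admissible paths $\eta_a\ne\gamma_a$ with the same ends and lengths at most $T$. A subsequence converges to $\sigma|_{[0,T']}$ for some $T'\le T$. The terminal condition gives $\dot\sigma(T')=\dot\sigma(T)$, so $T'=T$. Thus $\eta_a$ is a graph in the Fermi coordinates of $\gamma_a$, with $(w,p)\to0$ uniformly. The width of these coordinate strips and the constants in Section~3.2 are uniform in $a\le1$, because all the paths lie in a fixed compact set.

Put $\eps:=\|v\|_1$, which is positive by \eqref{gronwall}. By \eqref{f}--\eqref{green},
\[
\int_0^T|y_a|\,|v|\,dt\le A_2\,\eps^2\,,
\]
with $A_2$ independent of $a$. On the other hand, $|v|\le3a$. Taking $r=\eps/(6aA_1)$ in \eqref{sublevel}, we get
\[
\int_0^T|y_a|\,|v|\,dt\ge r\,(\eps-3aA_1r)=\frac{\eps^2}{12\,a\,A_1}\,.
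\]
These two inequalities are incompatible for small $a$. Hence $\gamma_a$ is uniquely shortest. The last statement follows from Lemma~\ref{baire}.
\end{proof}

We recall two classical results. A Riemannian two-torus without conjugate points is flat (Hopf~\cite{Hopf}). A smooth metric on $\dR^2$ which equals the Euclidean metric outside a compact set and has no conjugate points is flat (Green and Gulliver~\cite{GreGul}).

\begin{corollary}[Normality Characterizes Flatness]\label{flat}
Let $M$ be a Riemannian two-torus, or $\dR^2$ with a metric equal to the Euclidean one outside a compact set. Then \Na\ holds for all $a>0$ if and only if $M$ is flat. If $M$ is not flat, then \Na\ fails for all sufficiently small $a$ and holds for all sufficiently large $a$.
\end{corollary}
\begin{proof}
If $M$ is flat, Theorem~\ref{gradient} applies with $k=0$ for every $a$. Otherwise $M$ has conjugate points, by the results just quoted. Theorem~\ref{conjugate} and Remark~\ref{large} then give the two assertions.
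\end{proof}

\begin{remark}\rm
Every metric on the two-sphere has conjugate points, since otherwise the exponential map would be a covering. So no such metric has \Na\ for small $a$. If $K>0$ and some geodesic is not closed, then Theorem~\ref{conjugate} applies for every $m\ge2$, and the number of arcs of abnormal shortest paths is unbounded as $a\to0$.
\end{remark}

\section{Conclusion and Further Work}

The normality of abnormal Markov-Dubins paths, required for all curvature bounds, singles out the flat metrics among the compactly supported perturbations of the plane (Corollary~\ref{flat}). For a fixed bound, it survives perturbations with small $K$ and small $\nabla K$ (Theorem~\ref{gradient}), but smallness of $K$ alone does not suffice (Theorems~\ref{range} and~\ref{four}).

This matters if the switching-time method of~\cite{Kaya} is used on a curved surface. At a strictly abnormal path, the variation $c=-e$ in the proof of Lemma~\ref{test}(b) preserves the ends to first order and decreases the length to first order. The program in the arc durations therefore has no Karush--Kuhn--Tucker multipliers there, even when the path is its unique global solution.

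Two questions remain open. First, a closed surface which has \Na\ for all $a$ has no conjugate points, and every closed surface of constant curvature $K\le0$ has \Na\ for all $a$. We do not know whether there are other examples of genus at least two. Second, Theorem~\ref{four} does not give the best value of $\eps_0$. More generally, it would be interesting to find the largest number of arcs of an abnormal shortest path as a function of the range of $K/a^2$.

\end{document}
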